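# Randomization inference for network formation in equilibrium: A sharp threshold at the risk ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Kasy, Linos, and Mobasseri (2026) estimate the effect of indirect ties on tie formation from a random permutation of individuals across network positions. We ask how far their exact test can be extended to the hypothesis that indirect ties lower the surplus of every tie. In potential games with potential-maximizing selection, where the coefficients on indirect ties differ by at most a factor $\Gamma$, we construct a test that is valid in finite samples. Against independent tie formation with risk ratio $R$, this test is consistent if $\Gamma<R$. If $\Gamma>R$, no valid test has asymptotic power above its level. This threshold requires that ties are not too frequent, that no individual dominates the sample, and that distinct positions differ by a more than logarithmic expected number of ties. For unrestricted externalities with a unique equilibrium, two individuals per office, and homogeneous alternatives, we find the uniformly most powerful test. It needs a number of offices exponential in the number of potential partners. Randomizing separately for each partner removes this obstacle.

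## 1 Introduction

People with a common contact are more likely to connect. Theories of triadic closure explain this by the value of the common contact, who supplies trust or lowers the cost of meeting. That explanation is a claim about the surplus of a tie. It implies that creating one indirect tie, and changing nothing else, makes the direct tie more attractive.

Kasy, Linos, and Mobasseri (2026), henceforth KLM, study a firm where new hires are randomly permuted across team positions within offices. Under an exclusion restriction on outcomes, they obtain unbiased estimates of average effects and an exact test of no effect. They note that their framework accommodates equilibrium models of tie formation. This paper determines when their design also reveals the sign of the effect of indirect ties on surplus.

**Methodological challenges.** A permutation changes thousands of a hire's indirect ties at once. If the surplus of one tie depends on which other ties form, then a pair's outcome reflects all of these changes. Further, the hypothesis that indirect ties lower surplus does not impute counterfactual outcomes, or even order them. The usual arguments for randomization tests therefore do not apply.

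**Approach and results.** We keep KLM's design and place the exclusion restriction on surplus. The null hypothesis is that every pair has a negative coefficient on its own indirect tie. We obtain three sets of results.

First, consider potential games in which the selected network maximizes the potential, and the coefficients differ by at most a factor $\Gamma$. We give a modified permutation test that is valid in finite samples, however strong the externalities.

Second, we show that no test tolerates more heterogeneity. Suppose that ties actually form independently, with probability at most $1/(1+R)$ at baseline, and that an indirect tie multiplies this probability by $R$. Suppose also that none of the $m$ hires dominates the sample, and that distinct positions differ by many more than $\log m$ expected ties. Then our test is consistent for $\Gamma<R$, while for $\Gamma>R$ the power of every valid test is asymptotically at most its level. The games behind this lower bound have a unique equilibrium and satisfy all of KLM's assumptions. With two hires per office and homogeneous probabilities, the threshold holds approximately even when the expected number of ties per hire is a large constant.

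Third, consider unrestricted externalities with a unique equilibrium. With $N$ offices of two hires, $J$ partners per office, and fixed homogeneous probabilities, we find the most powerful test exactly. It is consistent only if $N$ grows exponentially in $J$. If treatment is instead permuted separately for each partner, KLM's own test is valid without modification. In the two-hire setting it is then consistent as soon as $NJ\to\infty$.

**Empirical application.** KLM's estimates correspond to a risk ratio of about 1.41. Under the conditions of our threshold result, such a finding refutes a universal aversion to indirect ties if the strength of the aversion varies by less than 41%. It cannot do so if the strength varies by more. The interpretation of their estimates as effects of reassigning hires is unaffected.

**Literature.** The closest work is Leung (2026). He shows that exposure contrasts can have the wrong sign when treatments are correlated, and that independent assignment prevents this for count exposures. His results concern particular estimands. Our lower bounds concern all tests, and apply even when the exposure mapping is correct on the support of the design. Menzel (2026) relates design-based estimands to structural derivatives in smooth equilibrium models. Pelican and Graham (2020) and Gao and Li (2026) obtain finite-sample inference for network formation games from assumptions on the shocks rather than from a design.

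Randomization tests of one-sided hypotheses on potential outcomes are developed by Caughey et al. (2023), Huang, Li, and Toulis (2025), and Liu, Shaikh, and Zhong (2026). Our null hypothesis restricts payoffs instead, and allows an average effect close to $+1$. The threshold is a design sensitivity in the sense of Rosenbaum (2004). Its form recalls the condition of Cornfield et al. (1959), although here there is no confounding.

The proofs borrow the revealed preference inequality behind cyclic monotonicity (Rochet 1987), the monotonicity condition of Maskin (1999), and the extension formula of McShane (1934). They also use the familiar fact that marginal distributions do not reveal the share of defiers (Heckman, Smith, and Clements 1997; Chen, Roth, and Spiess 2026).

**Roadmap.** Section 2 states the model and gives an example of sign reversal. Section 3 contains the tests and lower bounds. Section 4 returns to KLM's estimates. Proofs are in the Appendix.

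## 2 Setup

We first describe the design and the game, and then relate them to the structural models discussed by KLM.

**Positions and treatments.** Office $o$ has a set $\mathcal I_o$ of $m_o\ge2$ new hires, the same number of positions, and a set $\mathcal J_o$ of potential partners who are not new hires. Let $m=\sum_o m_o$ and $\mathcal E=\bigcup_o\mathcal I_o\times\mathcal J_o$. We write $e=(i,j)$ for a pair in $\mathcal E$. The initial network determines whether position $s$ has an indirect tie to partner $j$, which we denote by $z_{sj}\in\{0,1\}$. The outcome $Y_{ij}\in\{0,1\}$ records whether $i$ and $j$ subsequently form a tie.

### 2.1 Formal assumptions

**Assumption 1 (Design).** *Hires are assigned to positions by a permutation $\pi$ that is uniform within offices and independent across offices. Treatment is $D_{ij}=z_{\pi(i)j}$. No column of $z$ is constant within an office.*

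This is KLM's design together with their support condition. Let $\mathcal X$ be the support of $D$.

**Assumption 2 (Surplus and equilibrium).** *Given treatments $x$ and new ties $y\in\{0,1\}^{\mathcal E}$, the surplus of tie $e$ is*
$$U_e(x,y)=\delta_e x_e+u_e(y_{-e}).$$
*The network $y$ is stable at $x$ if $U_e(x,y)\ge0$ whenever $y_e=1$, and $U_e(x,y)\le0$ whenever $y_e=0$. A stable network $Y(x)$ is selected at each $x\in\mathcal X$, and we observe $D$ and $Y=Y(D)$.*

A *game* consists of $\delta$, $u$, and $Y(\cdot)$, all of which are non-random. Some restriction on selection is needed. For instance, a large bonus for networks with an even number of ties makes all such networks stable, whatever $\delta$ is. We consider two null hypotheses.

- **$H_\Gamma$ (symmetric externalities), for $1\le\Gamma<\infty$.** There is a function $V$ with $u_e(y_{-e})=V(1,y_{-e})-V(0,y_{-e})$. After a common rescaling, $-\Gamma\le\delta_e\le-1$ for all $e$. The network $Y(x)$ maximizes the potential
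$$\Phi_x(y)=V(y)+\sum_e\delta_ex_ey_e,$$
where a fixed ordering of networks decides between maximizers.
- **$H_U$ (unrestricted externalities).** All $\delta_e$ are negative, and the stable network is unique at every $x\in\mathcal X$.

The games in $H_\Gamma$ are potential games (Monderer and Shapley 1996). Maximizers of the potential are stable, so the selection condition in $H_\Gamma$ holds automatically when the stable network is unique. Both hypotheses contain every constant map $Y(\cdot)$, and thus KLM's sharp null.

Fix $\alpha\in(0,1)$. A test $\varphi(D,Y)\in[0,1]$ has *level $\alpha$* on a set of games if $E[\varphi]\le\alpha$ for each of them. It then has level $\alpha$ for mixtures of these games as well. In all our models $Y$ depends on $\pi$ only through $D$, so tests gain nothing from observing $\pi$.

We evaluate power against the following alternative.

**Assumption 3 (Benchmark alternative).** *Given $D$, ties form independently with probability $q_{ij}R^{D_{ij}}$, where $R>1$ and $0\le q_{ij}\le1/(1+R)$.*

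This is KLM's backward-looking model $Y_{ij}=\mathbf 1(\delta D_{ij}+\epsilon_{ij}\ge0)$, with a common $\delta>0$, independent shocks, and no externalities. The baseline probabilities $q_{ij}$ may reflect any pattern of homophily.

### 2.2 Relationship to parametric structural models

**Simultaneous tie formation.** Let $n_{ij}(A)$ be the number of common contacts of $i$ and $j$ in the network $A$, and let $A^1$ and $A^2$ be the initial and final networks. With this characteristic, KLM's simultaneous model is
$$U_{ij}=\delta\, n_{ij}(A^2)+\epsilon_{ij}.\tag{1}$$
Suppose that initial ties persist, that hires are not tied to each other, and that new ties form only among the pairs in $\mathcal E$, which are initially untied. Then $n_{ij}(A^2)=n_{ij}(A^1)+\sum_k y_{ik}A^1_{kj}$. Hence (1) is a potential game with treatment $n_{ij}(A^1)$ and
$$V(y)=\sum_{i,j}\epsilon_{ij}y_{ij}+\delta\sum_i\sum_{j<k}A^1_{jk}y_{ij}y_{ik}.$$

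**An example of sign reversal.** Consider one office with two teams, each a clique of $k+1$ senior employees, where $k\ge3$. Half of the $m$ positions are tied to the first team, and half to the second. There are $k+2$ partners. Two *central* partners are tied to the whole first team. Each of $k$ *peripheral* partners is tied to both central partners and to one member of the first team. There are no other ties.

In (1), let $\delta=-1$, with $\epsilon_{ij}=k+\frac12$ for central and $\epsilon_{ij}=\frac32$ for peripheral partners. The stable network is unique:

- A hire on the first team shares at least $k+1$ contacts with each central partner, and forms neither tie. She then shares one contact with each peripheral partner, and forms all $k$ of these ties.
- A hire on the second team shares at most $k$ contacts with each central partner, and forms both ties. She then shares two contacts with each peripheral partner, and forms none of these ties.

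KLM's exclusion restriction holds, and all positions have the same degree and local density. The average effect of an indirect tie is $(k-2)/(k+2)$. KLM's estimator always equals this value, and their p-value is $1/\binom{m}{m/2}$. Yet every common contact lowers surplus. With binary treatment, this game belongs to $H_{k+1}$.

**Interpreting $\Gamma$.** Dividing $U_e$ by $|\delta_e|$ does not change which networks are stable. We can therefore also read $H_\Gamma$ as a model with a common coefficient, in which the externalities of two ties on each other differ by at most a factor $\Gamma$.

Random graph models with probabilities proportional to $\exp\Phi_D(y)$, as in Mele (2017), are mixtures of games in $H_\Gamma$. To see this, add independent Gumbel variables to the values $V(y)$.

## 3 Identification and inference

Proposition 1 gives a valid test of $H_\Gamma$. Proposition 2 characterizes the potential outcomes that $H_\Gamma$ can generate. Proposition 3, our main result, combines the two into a sharp threshold. Propositions 4 and 5 give versions of the lower bound for pairwise externalities and for sparse networks. Propositions 6 and 7 concern $H_U$.

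We begin with a property shared by both hypotheses. Write $x'\preceq_y x$ if $x'_e\le x_e$ whenever $y_e=1$, and $x'_e\ge x_e$ whenever $y_e=0$.

**Lemma 1 (Monotonicity).** *Let $x,x'\in\mathcal X$ with $x'\preceq_yx$, and let $\delta_e\le0$ for all $e$. If $y$ is stable at $x$, it is stable at $x'$. Under $H_\Gamma$ or $H_U$, $Y(x)=y$ implies $Y(x')=y$.*

Thus, under these hypotheses, adding a single indirect tie can never create the corresponding direct tie. A permutation of hires, however, never makes such an isolated change.

### 3.1 Inference with symmetric externalities

Define
$$S(x,x',y)=\sum_e y_e\left[(x_e-x'_e)^+-\Gamma\,(x'_e-x_e)^+\right].$$
For binary treatment, this counts the realized ties that lose their indirect tie in moving from $x$ to $x'$, and subtracts $\Gamma$ times the number that gain one. With $D'$ an independent draw from the design, let
$$p^\Gamma=P\big(S(D,D',Y)\le0\mid D,Y\big).$$

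**Proposition 1 (Randomization inference in equilibrium).** *Under $H_\Gamma$, $P(p^\Gamma\le\alpha)\le\alpha$. This holds for any known design with finite support, and for real-valued treatments.*

For $\Gamma=1$, this is the permutation test based on $\sum_{i,j}D_{ij}Y_{ij}$. With the number of common contacts as treatment, it is a valid test of $\delta<0$ in model (1), under the conditions of Section 2.2, whenever the stable network is unique.

**Computation.** If $D'$ arises from the permutation $\sigma$, then $S=\sum_iM_{i,\sigma(i)}$, where
$$M_{is}=\sum_jY_{ij}\left[(D_{ij}-z_{sj})^+-\Gamma(z_{sj}-D_{ij})^+\right].$$
As for KLM's test, one $m_o\times m_o$ matrix per office suffices.

### 3.2 Limits to identification

Consider potential outcomes that satisfy KLM's exclusion restriction, $Y_e(x)=Y_e^{x_e}$ for $x\in\mathcal X$. Call $e$ a *complier* if $(Y_e^0,Y_e^1)=(0,1)$, and a *defier* if $(Y^0_e,Y^1_e)=(1,0)$. Let $c(x,x')$ and $\ell(x,x')$ be the numbers of compliers and defiers with $x_e\ne x'_e$.

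**Proposition 2 (Potential outcomes under the null).** *For any nonempty $\mathcal X\subseteq\{0,1\}^{\mathcal E}$, these potential outcomes are generated by a game in $H_\Gamma$ if and only if*
$$c(x,x')<\Gamma\,\ell(x,x')\quad\text{for all }x,x'\in\mathcal X\text{ with }c(x,x')>0.\tag{2}$$
*In that case the game can be chosen to be solvable by two rounds of strict dominance, so that it also belongs to $H_U$.*

In the game we construct, defiers respond directly to their aversion to indirect ties. Their ties then reveal enough about the assignment for externalities to push the compliers in the opposite direction. Because externalities are symmetric, the compliers push back. Condition (2) says that each defier can withstand fewer than $\Gamma$ compliers.

To state the main result, define the distance between two positions in the office of hire $i$ as
$$\lambda_i(s,s')=\sum_jq_{ij}\,|z_{sj}-z_{s'j}|.$$
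This is the expected number of baseline ties to partners on whom the two positions differ. Let $\lambda_{\min}$ and $\lambda_{\max}$ be its extreme values over hires and positions with $z_s\ne z_{s'}$. Let
$$\Lambda=\sum_o\sum_{i\in\mathcal I_o}\frac1{m_o^2}\sum_{s,s'}\lambda_i(s,s'),\qquad
\psi=1+R-R\Big(1+\frac1\Gamma\Big)\Big(\frac\Gamma R\Big)^{1/(1+\Gamma)}.$$
The constant $\psi$ is positive for $\Gamma>R$, and tends to 1 as $\Gamma\to\infty$.

**Proposition 3 (Sharp threshold at the risk ratio).** *Suppose that the data are generated according to Assumptions 1 and 3.*

1. *If $\Gamma<R$, then*
$$P(p^\Gamma\le\alpha)\ge1-\frac{4R^2(1+4\lambda_{\max})}{\alpha(R-\Gamma)^2\Lambda}.$$
2. *If $\Gamma>R$, then every test with level $\alpha$ on $H_\Gamma\cap H_U$ satisfies*
$$E[\varphi]\le\alpha+m^3e^{-\psi\lambda_{\min}}.$$
*This remains true if the level is required only for games that also satisfy KLM's exclusion restriction and have externalities only between ties of the same hire.*

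*In particular, fix $R$ and $\Gamma$, and let $\lambda_{\min}/\log m\to\infty$ and $\lambda_{\max}/\Lambda\to0$. The maximal power of level $\alpha$ tests of $H_\Gamma$ tends to 1 if $\Gamma<R$, and to $\alpha$ if $\Gamma>R$.*

The lower bound applies even to tests that know $R$ and all $q_{ij}$. It does not rely on multiple equilibria or on interference between hires. We do not determine what happens at $\Gamma=R$.

**Pairwise externalities.** The function $V$ in Proposition 2 involves interactions of high order. When many partners have the same column of $z$, a quadratic $V$ suffices. Group the partners of each office into *types* $T$ with identical columns, and let $\lambda_{iT}=\sum_{j\in T}q_{ij}$.

**Proposition 4 (Substitutes and complements).** *Suppose that Assumptions 1 and 3 hold and that $\Gamma>R$. Let $\varphi$ have level $\alpha$ on the games in $H_\Gamma\cap H_U$ whose $V$ is quadratic with non-positive cross terms. Then*
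$$E[\varphi]\le\alpha+\sum_{i,T}e^{-\psi\lambda_{iT}}.$$
*The same holds for non-negative cross terms if every type $T$ has an opposite type $\bar T$, with the complementary column and with $\lambda_{i\bar T}=\lambda_{iT}$ for all $i$.*

**Sparse networks.** Proposition 3 lets the expected number of ties per hire grow. In the following special case it can stay bounded.

**Assumption 4 (Two hires per office).** *Assumption 1 holds with $N$ offices, each with two hires and $J$ partners. Given $D$, ties form independently with probability $q_{D_{ij}}$, where $0<q_0<q_1<1$.*

Here the treatment matrix $D_o$ of an office is either $z_o$ or $1-z_o$. Write
$$r_1=q_1(1-q_0),\qquad r_0=q_0(1-q_1),\qquad\omega=r_1/r_0.$$
The odds ratio $\omega$ is close to the risk ratio when ties are rare.

**Proposition 5 (Lower bound for sparse networks).** *Suppose that Assumption 4 holds, that $\Gamma>\omega$, and that*
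$$Jr_0\ge\frac{3\Gamma(1+\Gamma)}{(\Gamma-\omega)^2}.\tag{3}$$
*Then every test with level $\alpha$ on $H_\Gamma\cap H_U$ satisfies*
$$E[\varphi]\le\alpha+2N\big(4(q_0+q_1)\big)^{J/2}.$$

For example, fix $\lambda$ and let $q_0=\lambda/J$ and $q_1=R\lambda/J$, where $N,J\to\infty$ and $\log N=O(J)$. Our test is consistent for $\Gamma<R$, by the first part of Proposition 3. No valid test has asymptotic power above $\alpha$ if $\Gamma>R$ and $\lambda(\Gamma-R)^2>3\Gamma(1+\Gamma)$. For large $\lambda$, the gap between these ranges is of order $\lambda^{-1/2}$.

### 3.3 Inference with unrestricted externalities

Under Assumption 4, we can find the best test of $H_U$ exactly. Let $n_+$ be the number of offices where $Y_{ij}=D_{ij}$ for *all* $2J$ pairs. Let $n_-$ be the number where $Y_{ij}=1-D_{ij}$ for all pairs. Let $\varphi^*$ be the sign test that rejects when $n_+$ lies in the upper $\alpha$ tail of the $\mathrm{Binomial}(n_++n_-,\frac12)$ distribution, randomizing at the boundary. For $J=1$, this is McNemar's test.

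**Proposition 6 (The most powerful test).** *Under the design of Assumption 4, $\varphi^*$ has level $\alpha$ on $H_U$ and on every $H_\Gamma$. Among all tests with level $\alpha$ on $H_U$, it is most powerful against every alternative in Assumption 4, for all $N$ and $J$.*

*Its power is at most $\alpha+Nr_1^J$. For fixed $q_0$ and $q_1$, its power tends to 1 if and only if $Nr_1^J\to\infty$.*

The best test thus discards an office even if only one of its $2J$ pairs fails to follow its treatment. The proposition also shows that the logarithm in Proposition 3 has the right order. If $J$ is a small multiple of $\log N$, then $\lambda_{\min}$ is of order $\log m$, and $\varphi^*$ is consistent for every $\Gamma$.

**Changing the design.** These limits arise because one permutation moves all columns of $z$ together. Suppose instead that each column in each office is permuted independently. For instance, each hire could have a mentor, with introductions between mentors and partners randomized separately for each partner. The marginal treatment probabilities are unchanged.

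Let $\hat\beta$ be KLM's slope estimator. It averages the difference in means between treated and untreated hires over the partners of an office, and weights offices by $m_o/m$. Let $p^\beta$ be its right-tail randomization p-value under the new design.

**Proposition 7 (Separate permutations for each partner).** *Under this design, for any office sizes, $P(p^\beta\le\alpha)\le\alpha$ under $H_U$ and under every $H_\Gamma$. For any game with all $\delta_e\le0$ and arbitrary selection,*
$$P(p^\beta\le\alpha)\le\alpha\cdot E[\text{number of stable networks at }D].$$

With the offices and tie probabilities of Assumption 4, this is McNemar's test on $NJ$ independent columns. For fixed $q_0<q_1$, it is consistent whenever $NJ\to\infty$.

## 4 Empirical application

KLM's data are proprietary, so the following calculations use only their published summaries.

They report a baseline tie probability of 0.0026 and an effect of 0.00107, which gives $R\approx1.41$. Under Assumption 3 and the growth conditions of Proposition 3, this is the limit on the heterogeneity that any test can accommodate. Greater heterogeneity is easy to imagine. In the example of Section 2.2 it arose solely from variation in the number of common contacts. In KLM's sample, that number has mean 1.57 and standard deviation 4.54.

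Their sample has about 21,600 partners per hire, and so about 56 expected baseline ties. At this scale the lower bound of Proposition 3 is uninformative for $\Gamma$ close to $R$. Proposition 5 is informative for a stylized firm with two hires per office. With $J=21{,}600$, $q_0=0.0026$, and $q_1=0.00367$, condition (3) holds at $\Gamma=2$, where its two sides are about 56 and 52. If aversion may vary by a factor of two, no valid test in such a firm has power above $\alpha+N\cdot10^{-17000}$.

In practice, $p^\Gamma$ can be reported for a range of $\Gamma$ next to KLM's p-value. Its validity requires neither Assumption 3 nor any asymptotic approximation.

## Appendix: Proofs

### Proof of Lemma 1

The change in surplus from $x$ to $x'$ is $\delta_e(x'_e-x_e)$. It is non-negative if $y_e=1$ and non-positive if $y_e=0$. Hence $y$ remains stable, which also proves the claim under $H_U$.

Under $H_\Gamma$, for any $\tilde y$,
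$$[\Phi_{x'}(y)-\Phi_{x'}(\tilde y)]-[\Phi_x(y)-\Phi_x(\tilde y)]=\sum_e\delta_e(x'_e-x_e)(y_e-\tilde y_e)\ge0.$$
So if $Y(x)=y$, then $y$ is a maximizer at $x'$, and every maximizer at $x'$ is a maximizer at $x$. The fixed ordering therefore selects $y$ at $x'$. ∎

### Proof of Proposition 1

Let $F(x)=\max_y\Phi_x(y)$. For $y=Y(x)$ and any $x'$, the bounds $1\le|\delta_e|\le\Gamma$ give
$$F(x')\ge\Phi_{x'}(y)=F(x)+\sum_e|\delta_e|\,y_e(x_e-x'_e)\ge F(x)+S(x,x',y).$$
Thus $F(D')\le F(D)$ implies $S(D,D',Y)\le0$, and
$$p^\Gamma\ge P\big(F(D')\le F(D)\mid D\big).$$
The right side is the distribution function of $F(D)$, evaluated at $F(D)$. It is at most $\alpha$ with probability at most $\alpha$. ∎

### Proof of Proposition 2

*Necessity.* Let $c(x,x')>0$, so that $y=Y(x)$ and $y'=Y(x')$ differ. We have $\Phi_x(y)\ge\Phi_x(y')$ and $\Phi_{x'}(y')\ge\Phi_{x'}(y)$. At least one inequality is strict, because the same ordering decides between maximizers at $x$ and at $x'$. Adding them gives
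$$\sum_e|\delta_e|(x_e-x'_e)(y_e-y'_e)<0.$$
Among pairs with $x_e\ne x'_e$, each complier contributes at least 1 and each defier at least $-\Gamma$. All other pairs contribute zero. This proves (2).

*Sufficiency.* Let $C$ and $L$ be the sets of compliers and defiers. Let $K_1$ and $K_0$ be the sets of pairs that always and never form a tie. Write $\|\cdot\|$ for the sum of absolute values. Since (2) consists of finitely many strict inequalities, there are $a>1$ and $0<b<\Gamma$ such that $a\,c(x,x')\le b\,\ell(x,x')$ for all $x,x'\in\mathcal X$.

Set $\delta_e=-\Gamma$ on $L$ and $\delta_e=-1$ elsewhere. Define
$$W(y)=\min_{x'\in\mathcal X}\Big\{a\|y_C-x'_C\|+b\|y_L-(1-x'_L)\|\Big\},$$
$$V(y)=\tfrac12\|y_C\|+\tfrac\Gamma2\|y_L\|-\tfrac12W(y)+2\|y_{K_1}\|-\|y_{K_0}\|.$$

Fix $x\in\mathcal X$. Surplus is always positive on $K_1$ and always negative on $K_0$. Changing one coordinate in $L$ changes $W$ by at most $b$. For $e\in L$, the surplus is therefore within $b/2<\Gamma/2$ of $\Gamma(\frac12-x_e)$, and $y_e=1-x_e$ is strictly dominant.

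Given $y_L=1-x_L$, the term of $W$ indexed by $x'$ is
$$a\|y_C-x'_C\|+b\,\ell(x,x')\ge a\|y_C-x'_C\|+a\|x'_C-x_C\|\ge a\|y_C-x_C\|.$$
Equality holds for $x'=x$, so $W(y)=a\|y_C-x_C\|$. For $e\in C$, the surplus is then $(a-1)(x_e-\frac12)$. Hence $y_e=x_e$ is strictly dominant in the second round. The required network is the unique stable network, and so it maximizes the potential. ∎

### Proof of Proposition 3

*Part 1.* Let $\sigma$ be the permutation behind $D'$, and let $S=S(D,D',Y)$. Define
$$v_i(s,s')=\sum_jq_{ij}z_{sj}(1-z_{s'j}),\qquad g_i(s,s')=R\,v_i(s,s')-\Gamma\,v_i(s',s).$$
Then $\lambda_i(s,s')=v_i(s,s')+v_i(s',s)$ and $|g_i|\le R\lambda_i$. The conditional mean of $S$ given $\pi$ and $\sigma$ is $G=\sum_ig_i(\pi(i),\sigma(i))$. Since $\pi$ and $\sigma$ are exchangeable and ties are conditionally independent,
$$E[S]=\tfrac12(R-\Gamma)\Lambda,\qquad E[\operatorname{Var}(S\mid\pi,\sigma)]\le\tfrac12(R+\Gamma^2)\Lambda\le R^2\Lambda.$$

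For a uniform permutation of $k\ge2$ elements, $\operatorname{Var}(\sum_ia_{i\pi(i)})=\sum_{i,s}\tilde a_{is}^2/(k-1)$, where $\tilde a$ is the doubly centered array (Hoeffding 1951). Centering is an orthogonal projection, so this variance is at most $2\sum_iE[a_{i\pi(i)}^2]$. We apply this bound in each office, and use the Efron–Stein inequality for the independent variables $\pi$ and $\sigma$:
$$\operatorname{Var}(G)\le E[\operatorname{Var}(G\mid\sigma)]+E[\operatorname{Var}(G\mid\pi)]\le4\sum_iE[g_i^2]\le4R^2\lambda_{\max}\Lambda.$$
Chebyshev's inequality now gives
$$E[p^\Gamma]=P(S\le0)\le\frac{4R^2(1+4\lambda_{\max})}{(R-\Gamma)^2\Lambda}.$$
The claim follows from Markov's inequality.

*Part 2.* Draw potential outcomes independently across pairs, and independently of $D$. Make $(i,j)$ a complier with probability $Rq_{ij}$ and a defier with probability $q_{ij}$. Otherwise the pair never forms a tie. The resulting distribution of $(D,Y)$ is exactly that of Assumption 3.

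Let $\xi_{ij}$ equal $1$ for compliers, $-\Gamma$ for defiers, and $0$ otherwise. Then
$$E[e^{t\xi_{ij}}]\le e^{q_{ij}h(t)},\qquad h(t)=R(e^t-1)+e^{-\Gamma t}-1.$$
The convex function $h$ has $h(0)=0$ and $h'(0)<0$. Its minimum is attained at $t=\log(\Gamma/R)/(1+\Gamma)>0$, and equals $-\psi$. By Markov's inequality,
$$P\Big(\sum_{j:\,z_{sj}\ne z_{s'j}}\xi_{ij}\ge0\Big)\le e^{-\psi\lambda_i(s,s')}.\tag{4}$$

There are at most $m^3$ triples $(i,s,s')$ with $z_s\ne z_{s'}$. Outside an event of probability at most $m^3e^{-\psi\lambda_{\min}}$, all the corresponding sums are negative. Condition (2) then holds for each hire separately, with the rows of $z$ in her office as the set of assignments.

Apply Proposition 2 to each hire and add the potentials. This gives a game in $H_\Gamma\cap H_U$ with the stated properties, which generates the drawn potential outcomes. Conditional on any such draw, $E[\varphi]\le\alpha$. For the remaining draws we use $\varphi\le1$. ∎

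### Proof of Proposition 4

Draw potential outcomes as in the previous proof. For hire $i$ and type $T$, let $C$ and $L$ be the sets of compliers and defiers. As in (4), $|C|<\Gamma|L|$ except with probability at most $e^{-\psi\lambda_{iT}}$. In that case, choose $\kappa,\eta>0$ with $\kappa|L|>1+\eta$ and $\kappa|C|+\eta<\Gamma$. Set $\delta_e=-\Gamma$ on $L$ and $\delta_e=-1$ on $C$, and let
$$V_{iT}(y)=(\Gamma-\eta)\|y_L\|+(1+\eta)\|y_C\|-\kappa\|y_L\|\,\|y_C\|.$$

All these pairs have the same treatment $d$. The surplus of a defier is $\Gamma(1-d)-\eta-\kappa\|y_C\|$, so forming the tie exactly when $d=0$ is strictly dominant. The surplus of a complier is then $1+\eta-\kappa|L|<0$ for $d=0$, and $\eta>0$ for $d=1$.

Give the remaining pairs $\delta_e=u_e=-1$. Summing over $i$ and $T$ gives a game in the required class, and we conclude as before.

For complements, pair the compliers of $T$ with the defiers of $\bar T$. The probability bound is unchanged, because $\lambda_{i\bar T}=\lambda_{iT}$. Replace $y_L$ by $1-y_L$ in $V_{iT}$, and add $\Gamma\|y_L\|$. The cross terms are now positive. A defier has treatment $1-d$ and surplus $-\Gamma(1-d)+\eta+\kappa\|y_C\|$, so it forms its tie exactly when $d=1$. The surplus of compliers is as before. ∎

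### Proof of Proposition 5

Consider one office. Let $a$, $b$, and $h$ be the numbers of partners who form a tie with only the treated hire, only the untreated hire, and both hires. Let $Z=a-\Gamma b$.

*Step 1: A tail comparison.* We show that
$$P(Z\ge t)\le P(Z<-t)\quad\text{for all real }t.\tag{5}$$
This is equivalent to $P(Z\ge t)+P(Z\ge-t)\le1$, so we may take $t\ge0$. Let $n_0=\omega(1+\Gamma)/(\Gamma-\omega)$.

Suppose first that $t<n_0$. We have $E[Z]=-Jr_0(\Gamma-\omega)$ and $\operatorname{Var}(Z)\le Jr_0(\omega+\Gamma^2)\le Jr_0\Gamma(1+\Gamma)$. By (3), $n_0\le|E[Z]|/3$, and the standard deviation of $Z$ is at most $|E[Z]|/\sqrt3$. Thus $-n_0$ exceeds the mean by more than one standard deviation. Cantelli's inequality gives $P(Z\le-n_0)\ge\frac12$, and (5) follows.

Suppose next that $t\ge n_0$. Then $Z\ge t$ requires $n=a+b\ge n_0$, so it suffices to prove (5) conditional on each such $n$. Given $n$, the count $b$ is binomial with success probability $1/(1+\omega)$. Its mass function $f$ satisfies
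$$\rho_k:=\frac{f(k+1)}{f(k)}=\frac{n-k}{\omega(k+1)}.$$
Let $K=\lfloor2(n+1)/(1+\omega)\rfloor-1$. Since $\omega>1$ and $n\ge n_0$,
$$n>K>\frac{2(n+1)}{1+\omega}-2\ge\frac{2n}{1+\Gamma}.\tag{6}$$
Put $u=(K+1)/2$, so that $n+1-u\ge\omega u$. For $0\le k\le K-1$ and $v=k+1-u$,
$$\rho_k\,\rho_{K-1-k}=\frac{(n+1-u)^2-v^2}{\omega^2(u^2-v^2)}\ge1.$$
Multiplying over $k=b,\dots,K-b-1$ shows that $f(K-b)\ge f(b)$ for $0\le b<K/2$.

If $Z=n-(1+\Gamma)b\ge t$, then $b<K/2$ by (6). Replacing $b$ by $K-b$ gives the value $n-(1+\Gamma)(K-b)<-Z\le-t$, again by (6). This replacement is injective and does not lower probability, which proves (5).

*Step 2: A coupling.* Since $Z$ has finite support, (5) implies that every quantile of $Z$ is strictly below the corresponding quantile of $-Z$. We can therefore couple two copies $(a,b,h)$ and $(a',b',h')$ of the counts so that $Z+Z'<0$.

Order the $J$ partners uniformly at random. Define $Y(z_o)$ by giving the three patterns of ties to the first $a+b+h$ partners, in the numbers $(a,b,h)$. Define $Y(1-z_o)$ in the same way from $(a',b',h')$, using the last partners. Each outcome has the distribution prescribed by Assumption 4. The two assignments are complementary, so these outcomes define $Y^0_e$ and $Y^1_e$ for every pair.

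If the two sets of partners are disjoint, no tie is present under both assignments. Then $c=a+h+a'+h'$ and $\ell=b+h+b'+h'$, so that
$$c-\Gamma\ell=Z+Z'+(1-\Gamma)(h+h')<0.$$
Thus (2) holds. The sets can overlap only if one of them has more than $J/2$ elements. By a union bound over subsets of partners, this has probability at most $2\cdot2^J(q_0+q_1)^{J/2}$.

Carry out this construction independently across offices, and independently of $D$. Apply Proposition 2 to each office, and conclude as in the proof of Proposition 3. ∎

### Proof of Proposition 6

We use the inequality of Harris (1960). If $f$ is non-decreasing and $g$ is non-increasing in each of finitely many independent real variables, and both are bounded, then $E[fg]\le E[f]E[g]$.

*Step 1: Level.* Fix $y$. For each office with $y_o\in\{z_o,1-z_o\}$, let $t_o=\mathbf 1(D_o=y_o)$. These variables are independent fair coin flips. The test $\varphi^*(D,y)$ is a non-decreasing function of $t$ with mean $\alpha$. By Lemma 1, changing $D_o$ from $y_o$ to $1-y_o$ preserves the event $Y(D)=y$. So $P(Y(D)=y\mid t)$ is non-increasing in $t$, and
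$$E\big[\varphi^*(D,y)\mathbf 1(Y(D)=y)\big]\le\alpha\,P(Y(D)=y).$$
Summing over $y$ gives level $\alpha$.

*Step 2: A game for one office.* Let $y\notin\{z_o,1-z_o\}$, and let $y'$ be $y$ with its two rows exchanged. We construct a game in $H_U$ with $Y(z_o)=y$ and $Y(1-z_o)=y'$.

If $y=y'$, a game with constant outcome suffices. Otherwise $J\ge2$, and $y$ and $y'$ differ in at least two entries. View networks as vertices of the cube $\{0,1\}^{2J}$, and let all $\delta_e=-1$. Each value $u_e(y_{-e})$ corresponds to one edge of the cube, which we orient toward the endpoint that pair $e$ prefers. The values $2$ and $-1$ orient the edge toward $y_e=1$ and $y_e=0$, regardless of treatment. The value $\frac12$ orients it toward $y_e=1-x_e$. Stable networks are the vertices without outgoing edges.

Since $y\ne z_o$, there is a coordinate in which $y$ differs from $z_o$. Give the value $\frac12$ to the edge at $y$ in this coordinate. This edge points toward $y$ under $z_o$, and away from $y$ under $1-z_o$. Since $y'\ne1-z_o$, we can likewise choose an edge at $y'$ that points toward $y'$ under $1-z_o$, and away from it under $z_o$.

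The cube has edge connectivity $2J\ge4$, so it remains connected when these two edges are removed. Orient each remaining edge, regardless of treatment, toward the endpoint that is closer to $\{y,y'\}$ in the remaining graph. If the endpoints are equally close, choose arbitrarily.

Every vertex other than $y$ and $y'$ now has an outgoing edge. Since $y$ and $y'$ are not adjacent, all remaining edges at these two vertices point inward. Thus $y$ is the unique stable network at $z_o$, and $y'$ is the unique stable network at $1-z_o$.

*Step 3: Optimality.* We can generate the alternative by attaching outcomes to positions. In each office draw independent $\tilde Y_{sj}\sim\mathrm{Bernoulli}(q_{z_{sj}})$, independently of $\pi$, and set $Y_{ij}=\tilde Y_{\pi(i)j}$. Let $B$ be the set of offices with $\tilde Y_o\in\{z_o,1-z_o\}$, so that $|B|=n_++n_-$.

Condition on $B$ and on $\tilde Y_o$ for all $o\notin B$. Offices remain independent. Each office outside $B$ follows a game from Step 2. In each office in $B$, $D_o$ is uniform, and independently of it $Y_o=D_o$ with probability
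$$\theta=\frac{r_1^J}{r_1^J+r_0^J}>\frac12.$$
Otherwise $Y_o=1-D_o$.

Let $Q$ be the same distribution with $\theta$ replaced by $\frac12$. Under $Q$, the outcomes of offices in $B$ are independent of $D$. Hence $Q$ is a mixture of games in $H_U$, and any level $\alpha$ test has $E_Q[\varphi]\le\alpha$. We also have $E_Q[\varphi^*]=\alpha$.

The likelihood ratio of the conditional alternative to $Q$ is $(2\theta)^{n_+}(2-2\theta)^{|B|-n_+}$, which increases in $n_+$. By the Neyman–Pearson lemma, the conditional power of $\varphi^*$ is at least that of $\varphi$. Averaging over the conditioning variables proves optimality.

*Step 4: Power.* We have $\varphi^*\le\alpha$ when $n_+=0$, and $P(n_+>0)\le Nr_1^J$. This gives the upper bound.

If $Nr_1^J\to\infty$, then $|B|\to\infty$ in probability. Since $\theta\ge\omega/(1+\omega)>\frac12$, the sign test is consistent. If $Nr_1^J$ is bounded along a subsequence, then $P(B=\emptyset)=(1-r_1^J-r_0^J)^N$ is bounded away from zero along it, because $r_0<r_1$ and $r_0+r_1<1$. On this event $\varphi^*=\alpha$. ∎

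### Proof of Proposition 7

Fix $y$, and let $t_{oj}=\sum_{i\in\mathcal I_o}D_{ij}y_{ij}$. Under the new design these counts are independent. Column sums of $D$ are fixed, so $\hat\beta(D,y)$ is an increasing affine function of $t$. The event $p^\beta(D,y)\le\alpha$ is therefore non-decreasing in $t$, and has probability at most $\alpha$.

Let $\mathcal B_y$ be any set of assignments such that $x\in\mathcal B_y$ and $x'\preceq_yx$ imply $x'\in\mathcal B_y$. We claim that $P(D\in\mathcal B_y\mid t)$ is non-increasing in $t$.

Draw $D$ conditional on $t$, and take a column in which $t_{oj}$ exceeds its smallest possible value. Choose uniformly a treated hire with $y_{ij}=1$ and an untreated hire with $y_{ij}=0$, and exchange their treatments in this column. The result $D'$ has the conditional distribution with $t_{oj}$ lowered by one, and $D'\preceq_yD$. This proves the claim.

By Harris's inequality,
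$$P\big(p^\beta(D,y)\le\alpha,\ D\in\mathcal B_y\big)\le\alpha\,P(D\in\mathcal B_y).$$
Under $H_\Gamma$ or $H_U$, Lemma 1 allows the choice $\mathcal B_y=\{x:Y(x)=y\}$. Under arbitrary selection, it allows $\mathcal B_y=\{x:y\text{ is stable at }x\}$, which contains $\{x:Y(x)=y\}$. Summing over $y$ gives the two claims. ∎

## References

Caughey, D., A. Dafoe, X. Li, and L. Miratrix (2023): "Randomisation inference beyond the sharp null: Bounded null hypotheses and quantiles of individual treatment effects," *Journal of the Royal Statistical Society, Series B*, 85.

Chen, J., J. Roth, and J. Spiess (2026): "Testing monotonicity in a finite population," arXiv:2512.25032.

Cornfield, J., et al. (1959): "Smoking and lung cancer: Recent evidence and a discussion of some questions," *Journal of the National Cancer Institute*, 22.

Gao, W. Y., and M. Li (2026): "Single-network finite-sample inference in strategic network formation models," arXiv:2607.27505.

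Harris, T. E. (1960): "A lower bound for the critical probability in a certain percolation process," *Proceedings of the Cambridge Philosophical Society*, 56.

Heckman, J. J., J. Smith, and N. Clements (1997): "Making the most out of programme evaluations and social experiments," *Review of Economic Studies*, 64.

Hoeffding, W. (1951): "A combinatorial central limit theorem," *Annals of Mathematical Statistics*, 22.

Huang, S., X. Li, and P. Toulis (2025): "Finite-sample valid randomization tests for monotone spillover effects," arXiv:2501.02454.

Kasy, M., E. Linos, and S. Mobasseri (2026): "Causal inference for social network formation," arXiv:2604.17952.

Leung, M. P. (2026): "Identifying treatment and spillover effects using exposure contrasts," arXiv:2403.08183.

Liu, J., A. M. Shaikh, and L. Zhong (2026): "Randomization tests in randomized saturation designs," arXiv:2607.04257.

Maskin, E. (1999): "Nash equilibrium and welfare optimality," *Review of Economic Studies*, 66.

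McShane, E. J. (1934): "Extension of range of functions," *Bulletin of the American Mathematical Society*, 40.

Mele, A. (2017): "A structural model of dense network formation," *Econometrica*, 85.

Menzel, K. (2026): "Fixed-population causal inference for models of equilibrium," arXiv:2501.19394.

Monderer, D., and L. S. Shapley (1996): "Potential games," *Games and Economic Behavior*, 14.

Pelican, A., and B. S. Graham (2020): "An optimal test for strategic interaction in social and economic network formation between heterogeneous agents," arXiv:2009.00212.

Rochet, J.-C. (1987): "A necessary and sufficient condition for rationalizability in a quasi-linear context," *Journal of Mathematical Economics*, 16.

Rosenbaum, P. R. (2004): "Design sensitivity in observational studies," *Biometrika*, 91.
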